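# Variant frequency distributions can be recovered at the optimal rate under arbitrary linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

## Introduction

A sequencing cohort misses most of the rare variants in its population, yet the frequencies of those variants determine what a larger study would find. Zou et al. [1] showed that a linear program can recover the distribution of these frequencies. Suppose that there are $n$ possible variants, that an allele carries $t$ of them on average, and that $k$ alleles are sequenced. Their main theorem bounds the error, in generalized relative earthmover distance, by

$$O\left(t\sqrt{\frac{n}{kt\log (kt)}}\right).$$

The logarithm allows the method to work when most variants are never seen.

That theorem assumes that the variants on an allele are mutually independent. Real variants are correlated through linkage disequilibrium (LD) and shared ancestry. Here we remove the assumption and determine how much of the logarithmic gain survives.

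## Results

We allow the variants on an allele to have any joint distribution. Dependence is measured by a number $\rho\ge1$ such that every weighted count of variants, with weights in $[-1,1]$, has variance at most $\rho t$. This condition involves only pairwise covariances. Independent variants have $\rho=1$, and every population satisfies the condition with $\rho=n$.

We prove that the minimax error is, up to absolute constants,

$$t\,\min\left\{1,\sqrt{\frac{n}{ktL}}\right\},\qquad 
L=\min\left\{k,\ \log\left(e+\frac1\rho\min\Big\{kt,\frac{n^{3/2}}{\sqrt{kt}}\Big\}\right)\right\}.$$

This holds for all $n,k,\rho$ and all $2/k\le t\le n$. Whenever the rate is below the trivial value $t$, it is attained by a single linear program. The program reads only the site frequency spectrum and needs no knowledge of $t$, $\rho$ or the LD structure.

Consider the sparse regime, where $n\ge kt$ and $k\ge\log(kt)$.

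- The rate of [1] persists as long as $\rho\le (kt)^{1-\varepsilon}$, for any fixed $\varepsilon>0$.
- If the number of variants per allele has second moment $O(t^2)$, then under any LD pattern the rate holds with $\log k$ in place of $\log(kt)$.
- Once $\rho$ is of order $kt$, no estimator has a logarithmic gain.

## Discussion

Higher-order haplotype structure does not affect the worst-case accuracy of this problem. Among populations with a given $\rho$, those made of perfectly linked blocks of size about $\rho$ are the hardest, up to constants. We still assume that the sampled alleles are independent and identically distributed, so cohorts of relatives are not covered. The results are theoretical, and we have not optimized the constants or the size of the linear program.

---

# Supplementary Note

## 1 Preliminaries

Logarithms are natural. The letters $C,c$ denote positive absolute constants, $A\lesssim B$ means $A\le CB$, and $\asymp$ means that this holds in both directions. We write $\mathrm{bin}(x,k,j)=\binom kjx^j(1-x)^{k-j}$.

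**The model.** An allele is a random vector $Z\in\{0,1\}^n$ with an arbitrary law, which we call the population. Put $p_s=\mathbb EZ_s$, $t=\sum_sp_s$ and $m=kt$. We observe $k$ independent copies of $Z$. Variant $s$ appears in $Y_s\sim\mathrm{Bin}(k,p_s)$ of them, and the counts $Y_s$ may be dependent.

**Definition 1.1.** *The **burden variance** of the population is*
$$V=\max_{a\in[-1,1]^n}\operatorname{Var}\Big(\sum_sa_sZ_s\Big).$$

**Examples.** The condition $V\le\rho t$ holds in each of the following cases.

- The population is arbitrary and $\rho=n$, since $V\le(\sum_s\sqrt{p_s})^2\le nt$.
- $\rho$ is the largest eigenvalue of the correlation matrix of the variants. In particular, pairwise uncorrelated variants have $\rho=1$.
- $\mathbb E(\sum_sZ_s)^2\le Bt^2$ and $\rho=Bt$.
- The population is **$\rho$-grouped**, meaning that the variants split into mutually independent groups and no allele carries more than $\rho$ variants from one group. If $b_G$ is the number carried from group $G$, then $V\le\sum_G\mathbb Eb_G^2\le\rho t$. Independent variants are $1$-grouped.

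The eigenvalue bound can be far from tight. One perfectly linked block of $\sqrt t$ variants, among otherwise independent ones, produces an eigenvalue $\sqrt t$ while $V\le2t$.

**Definition 1.2.** *A **histogram** is a finitely supported function $g:(0,1]\to[0,\infty)$. Its size is $\sum_xg(x)$ and its mass is $t(g)=\sum_xxg(x)$. We write $\langle\varphi,g\rangle=\sum_x\varphi(x)g(x)$. The true histogram is $h(x)=|\{s:p_s=x\}|$.*

**Definition 1.3** ([1]). *Let $t(g)\le t(g')$, and place mass $xg(x)$ at each point $x$. Moving a unit of mass from $x$ to $y$ costs $|\log(x/y)|$. The **generalized relative earthmover distance** $R(g,g')=R(g',g)$ is $t(g')-t(g)$ plus the least cost of turning $g$ into a histogram $g''\le g'$ of the same mass as $g$.*

Call $f:(0,\infty)\to\mathbb R$ *log-Lipschitz* if $|f(x)-f(y)|\le|\log(x/y)|$ for all $x,y$. We use $R$ through the next proposition, which is proved in Section 4.4.

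**Proposition 1.4.** *Let $g,g'$ be histograms.*

1. *If $\varphi$ is $1$-Lipschitz on $[0,1]$ and $\varphi(0)=0$, then $|\langle\varphi,g-g'\rangle|\le2R(g,g')$.*
2. *For each $a\in(0,1]$ there is a log-Lipschitz $f$ with $|f(a)|\le1$ and $R(g,g')\le\langle xf(x),g-g'\rangle$.*

**Definition 1.5.** *The **cumulative fingerprint** is the vector $T$ with $T_j=|\{s:Y_s\ge j\}|$ for $1\le j\le k$. For a histogram $g$, let $\tau_j(g)=\sum_xg(x)\Pr[\mathrm{Bin}(k,x)\ge j]$.*

Whatever the dependence, $\mathbb ET=\tau(h)$. Also $\sum_j\tau_j(g)=k\,t(g)$, and the observed total $M=\sum_jT_j=\sum_sY_s$ has mean $m$.

## 2 The LinkedEst Algorithm

Like the algorithms of [1, 2], LinkedEst searches for a histogram whose expected fingerprint resembles the observed one. It differs in comparing cumulative counts, in the norm
$$\|u\|_\nu=\sum_{j=1}^k\big(1+|\log(j/\nu)|\big)\,|u_j|,\qquad 1\le\nu\le k.$$

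> **Algorithm LinkedEst.**
>
> **Input:** the cumulative fingerprint $T$ of $k$ alleles, and the number $n$ of possible variants.
>
> Set $\hat\lambda=\max\{1,M/n\}$ and $X=\{i/(nk^2):1\le i\le nk^2\}$.
>
> **Output:** a histogram $\hat g$ on $X$ that minimizes $\|T-\tau(g)\|_{\hat\lambda}$ subject to $g\ge0$ and $\sum_{x\in X}g(x)\le n$.

This is a linear program of size polynomial in $n$ and $k$.

### 2.1 Performance Guarantees

Given $n,k,t$ and $\rho\ge1$, with $m=kt$, define
$$\lambda=\max\Big\{1,\frac mn\Big\},\qquad N=\frac{m}{\rho\lambda^{3/2}},\qquad L=\min\{k,\log(e+N)\},\qquad\delta=\frac n{mL}.\tag{1}$$
This $L$ is the one in the main text. We will often use $\rho N\le m/\lambda=\min\{m,n\}$.

**Theorem 2.1.** *For every population with $m\ge1$ and $V\le\rho t$, LinkedEst satisfies*
$$\mathbb E\,R(h,\hat g)\le C\,t\sqrt\delta .$$
*Moreover, $R(h,\hat g)\le Ct\sqrt\delta$ with probability at least $1-(e+N)^{-1/8}$. For a $\rho$-grouped population, this probability is also at least*
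$$1-C\exp\left(-\frac{c\sqrt{\min\{m,n\}/\rho}}{\log^2(2m)}\right).\tag{2}$$

In the next two statements, $t$ is an upper bound on the mass.

**Theorem 2.2.** *Let $\rho\ge1$ and $2/k\le t\le n$. Let $\tilde g$ be any estimator, which may use the full sequences and the values $n,k,t,\rho$. There is a $\rho$-grouped population with $\sum_sp_s\le t$ for which*
$$\Pr\big[R(h,\tilde g)\ge c\,t\min\{1,\sqrt\delta\}\big]\ge\tfrac1{10}.$$

**Corollary 2.3.** *Let $\rho\ge1$ and $2/k\le t\le n$. Over all populations with $\sum_sp_s\le t$ and $V\le\rho t$,*
$$\inf_{\tilde g}\ \sup\ \mathbb E\,R(h,\tilde g)\asymp t\min\{1,\sqrt\delta\}.$$

The expected number of distinct variants in $k'$ alleles is $U_{k'}(h)=\langle1-(1-x)^{k'},h\rangle$, with or without LD.

**Corollary 2.4.** *In the setting of Theorem 2.1, $\mathbb E|U_{k'}(\hat g)-U_{k'}(h)|\lesssim k't\sqrt\delta$ for every $k'\ge1$. If $n\ge m\ge1$ and we assume only $\mathbb E(\sum_sZ_s)^2\le Bt^2$, then both this bound and the bound on $\mathbb ER(h,\hat g)$ hold with*
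$$\delta\asymp\frac{n}{kt\log(e+k/B)}.$$

For independent variants with $n\ge m^{1/3+\varepsilon}$ and $k\ge\log m$, the quantity $L$ is of order $\log m$. Theorem 2.1 then gives both the error bound and the confidence $1-e^{-m^{\Omega(1)}}$ of [1, Theorem 2.1].

That theorem is worded without restrictions of this kind, although its proof assumes $n\ge m$. Some restrictions are needed. By Theorem 2.2, the factor $\log m$ cannot be gained when $k$ is fixed and $t=n\to\infty$, or when $n\le m^{1/3}$ and $m\to\infty$. In both cases the hard populations of Section 4.3 have mass between $t/4$ and $t/2$.

## 3 Related works

Fitting a histogram to a fingerprint by linear programming goes back to Efron and Thisted [3]. Valiant and Valiant [2] analyzed the approach in relative earthmover distance, and Zou et al. [1] carried it over to independent Bernoulli variants. We keep their proof outline, in which a sampling bound is followed by a deterministic polynomial argument.

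Later work sharpened the rates in two special cases of our model. The first is multinomial sampling, where each allele carries exactly one variant. For this case Han, Jiao and Weissman [4] found the sorted $\ell_1$ risk to be $\sqrt{n/(k\log k)}+\min\{\sqrt{n/k},k^{-1/3}\}$, with the second term determined up to factors $k^{\varepsilon}$. Ma and Yang [5] analyzed maximum likelihood in the Poissonized version.

The second case is independent binomial counts. Building on Tian, Kong and Valiant [6], Vinayak et al. [7] obtained Wasserstein error $1/k$ for $k\lesssim\log n$, and $1/\sqrt{k\log n}$ for $k$ up to $n^{2/9-\varepsilon}$. Both cases have $\rho=1$. By Proposition 1.4, $R$ controls the sorted $\ell_1$ and Wasserstein distances between histograms, so our bounds contain these rates.

Predicting the number of new species was studied in [8, 9]. The closest work allowing dependence is by Eriksson [10], who treats that prediction problem when each observation is an arbitrary set of bounded size. He transfers lower bounds by duplicating species, and we use the same device. Our target is the entire histogram, and we replace bounded size by the weaker condition on $V$. Han and Zhang [11] show that an effective sample size governs empirical Bayes estimation from correlated observations, up to logarithmic factors. Their noise is jointly Gaussian, so its law is determined by its covariance. Here the joint law is unrestricted, and the logarithmic factor is the quantity to be determined.

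Several of our tools are borrowed.

- Lemma 4.1 joins two known arguments. One controls nonlinear correlations by orthogonal expansions and Schur products, as in Beigi and Gohari [12] and Guo and Zhang [13]. The other is the $\pi/2$ inequality of Rietz and Nesterov [14].
- Lemma 4.6 is a variant of [7, Lemma 4.4]. That bound has a prefactor linear in the number of trials, which we need to avoid.
- The lower bound uses moment-matching priors, as in [4, 7, 15], together with Assouad's method.

## 4 Proofs of the Guarantees

Section 4.1 shows that the cumulative fingerprint stays near its mean under any LD with small burden variance. Section 4.2 shows that histograms with similar expected fingerprints are close in $R$, and proves Theorem 2.1. Section 4.3 proves the lower bound and the corollaries.

### 4.1 Faithful samples

For a random vector $W$, write $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$ with the Euclidean norm. The first lemma passes from linear statistics of one allele to nonlinear statistics of the cohort.

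**Lemma 4.1.** *Let $\Phi$ map $\{0,\dots,k\}$ into a Euclidean space. Suppose that $\operatorname{Var}\Phi(Y_s)\le Bp_s(1-p_s)$ for all $s$, where $B>0$. Then*
$$\operatorname{Var}\sum_s\Phi(Y_s)\le\frac\pi2BV.$$

*Proof.* Discard the variants with $p_s\in\{0,1\}$, which are constant. Let $\sigma_s^2=p_s(1-p_s)$. Let $\Gamma$ be the covariance matrix of $Z$, and let $r_{ss'}=\Gamma_{ss'}/(\sigma_s\sigma_{s'})$. For the $i$th allele $Z^{(i)}$, put $\xi_{is}=(Z^{(i)}_s-p_s)/\sigma_s$.

For fixed $s$, the products $\xi_{I,s}=\prod_{i\in I}\xi_{is}$, $I\subseteq\{1,\dots,k\}$, are an orthonormal basis for functions of $Z^{(1)}_s,\dots,Z^{(k)}_s$. So we can expand
$$\Phi(Y_s)-\mathbb E\Phi(Y_s)=\sigma_s\sum_{I\ne\emptyset}u_{I,s}\,\xi_{I,s},\qquad\sum_{I\neq\emptyset}\|u_{I,s}\|^2\le B.$$
The alleles are independent, so $\mathbb E[\xi_{I,s}\xi_{I',s'}]$ equals $r_{ss'}^{|I|}$ if $I=I'$ and $0$ otherwise. Hence
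$$\operatorname{Var}\sum_s\Phi(Y_s)=\sum_{s,s'}\Gamma_{ss'}G_{ss'},\qquad G_{ss'}=\sum_{I\ne\emptyset}(u_{I,s}\cdot u_{I,s'})\,r_{ss'}^{|I|-1},$$
with the convention $r^0=1$. By the Schur product theorem, $G$ is positive semidefinite, and its diagonal entries are at most $B$. Raise the diagonal of $G/B$ to $1$, obtaining a correlation matrix $G'$. The variance is at most $B\sum\Gamma_{ss'}G'_{ss'}$.

Let $a$ be the vector of signs of a centered Gaussian vector with covariance $G'$. Then $\mathbb E[a_sa_{s'}]=\frac2\pi\arcsin G'_{ss'}$. The series for $\arcsin x-x$ has nonnegative coefficients and converges on $[-1,1]$, so the matrix $(\arcsin G'_{ss'}-G'_{ss'})$ is positive semidefinite. Therefore
$$\sum\Gamma_{ss'}G'_{ss'}\le\sum\Gamma_{ss'}\arcsin G'_{ss'}=\frac\pi2\,\mathbb E[a^{\top}\Gamma a]\le\frac\pi2V.\qquad\square$$

**Lemma 4.2.** *Let $e_j=\mathbb E|T_j-\mathbb ET_j|$ and $w_j=\sqrt{\min\{j,k+1-j\}}$. If $V\le\rho t$, then*
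$$\sum_j\sqrt j\,e_j\le2m,\qquad\sum_j\frac{e_j}{\sqrt j}\le4n,\qquad\sum_jw_je_j^2\le\pi\rho m.$$

*Proof.* Let $Y,Y'$ be independent $\mathrm{Bin}(k,p)$ variables, and put $v_j(p)=\operatorname{Var}\mathbf 1\{Y\ge j\}=\Pr[Y'<j\le Y]$. By Cauchy–Schwarz,
$$\sum_j\sqrt j\,v_j(p)\le\tfrac12\,\mathbb E\big[|Y-Y'|\sqrt{Y+Y'}\big]\le kp.\tag{3}$$
For $p>0$ we also have
$$\sum_j\frac{v_j(p)}{\sqrt j}\le\mathbb E|\sqrt Y-\sqrt{Y'}|\le2\,\mathbb E|\sqrt Y-\sqrt{kp}|\le\frac{2\,\mathbb E|Y-kp|}{\sqrt{kp}}\le2.$$
The triangle inequality gives $e_j\le2\sum_sv_j(p_s)$, and the first two claims follow.

Since $v_j(p)=v_{k+1-j}(1-p)$, inequality (3) gives
$$\sum_jw_jv_j(p)\le k\min\{p,1-p\}\le2kp(1-p).$$
Apply Lemma 4.1 to $\Phi(y)=(\sqrt{w_j}\,\mathbf 1\{y\ge j\})_{j}$ with $B=2k$. This yields $\sum_jw_j\operatorname{Var}T_j\le\pi kV\le\pi\rho m$, which implies the third claim. $\square$

**Lemma 4.3.** *If $t>0$ and $V\le\rho t$, then both $\mathbb E\|T-\mathbb ET\|_\lambda$ and $\mathbb E\|T-\mathbb ET\|_{\hat\lambda}$ are at most $Cm\lambda^{-1/2}(e+N)^{-1/4}$.*

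*Proof.* Let $\omega_j=1+|\log(j/\lambda)|$, so that $\omega_j\lesssim\max\{j/\lambda,\lambda/j\}^{1/8}$. We first bound $\sum_j\omega_je_j$ using Lemma 4.2.

Suppose $N<1$. If $\lambda=1$, then $\omega_j\lesssim\sqrt j$ and the sum is $O(m)$. If $\lambda=m/n$, then $\omega_j\lesssim\sqrt{j/\lambda}+\sqrt{\lambda/j}$ and the sum is $O(m/\sqrt\lambda+n\sqrt\lambda)=O(m/\sqrt\lambda)$.

Suppose $N\ge1$, and put $J=\lambda N^{2/3}\ge\lambda$. For $j>J$,
$$\omega_j/\sqrt j\lesssim\lambda^{-1/2}(j/\lambda)^{-3/8}\le\lambda^{-1/2}N^{-1/4},$$
so these indices contribute $O(m\lambda^{-1/2}N^{-1/4})$. For $j\le J$, put $i=\min\{j,k+1-j\}\le J$. Then $\omega_j^2\lesssim(J/\lambda)^{1/4}(J/i)^{1/4}$, and each value of $i$ occurs at most twice. Hence
$$\sum_{j\le \min\{J,k\}}\frac{\omega_j^2}{w_j}\lesssim(J/\lambda)^{1/4}J^{1/4}\sum_{i\le J}i^{-3/4}\lesssim\sqrt{\lambda N}.$$
By Cauchy–Schwarz, these indices contribute at most a constant times
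$$(\lambda N)^{1/4}\sqrt{\rho m}=m\lambda^{-1/2}N^{-1/4}.$$

It remains to replace $\lambda$ by $\hat\lambda$. This changes the norm by at most $|\log(\hat\lambda/\lambda)|\,\Delta$, where $\Delta=\sum_j|T_j-\mathbb ET_j|$. We have
$$|\log(\hat\lambda/\lambda)|\le\frac{|\hat\lambda-\lambda|}{\sqrt{\lambda\hat\lambda}}\le\frac{|M-m|}{n\sqrt\lambda},\qquad\operatorname{Var}M\le kV\le m\min\{\rho,n\}.$$
If $Y'_s$ is an independent copy of $Y_s$, then $\Delta\le\sum_s\mathbb E\big[|Y_s-Y'_s|\,\big|\,Y_s\big]$. Minkowski's inequality gives $(\mathbb E\Delta^2)^{1/2}\le\sum_s\sqrt{2kp_s}\le\sqrt{2nm}$. By Cauchy–Schwarz, the expected change is at most $m\lambda^{-1/2}\sqrt{2\min\{\rho/n,1\}}$. This suffices because $\rho/n\le1/N$. $\square$

**Definition 4.4.** *Let $y=m\lambda^{-1/2}(e+N)^{-1/8}$. A sample is **faithful** if $\|T-\mathbb ET\|_{\hat\lambda}\le C_0y$, where $C_0$ is a sufficiently large absolute constant.*

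**Lemma 4.5.** *Let $m\ge1$ and $V\le\rho t$. The sample is faithful with probability at least $1-(e+N)^{-1/8}$. For a $\rho$-grouped population it is faithful with probability at least (2).*

*Proof.* The first claim follows from Lemma 4.3 and Markov's inequality.

For the second, put $N'=\min\{m,n\}/\rho\ge N$. We may assume that $N'$ exceeds a large constant, since otherwise (2) is vacuous. We use Freedman's inequality [16]: a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, ends above $x$ with probability at most $\exp(-x^2/(2\sigma^2+2bx/3))$.

Split the data into independent units, one for each pair of an allele and a group. Unit $u$ carries $b_u\le\rho$ variants, and $\sum_u\mathbb Eb_u=m$. Let $S$ be a statistic that changes by at most $\Lambda b_u$ when the variants of unit $u$ are erased. Its Doob increment at $u$ is a conditionally centered version of a variable bounded in absolute value by $\Lambda b_u$. So Freedman's inequality applies with $b=2\Lambda\rho$ and $\sigma^2=\Lambda^2\rho m$, and
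$$\Pr[|S-\mathbb ES|>x]\le2\exp\big(-x^2/(4\Lambda^2\rho m)\big)\qquad(0<x\le m).\tag{4}$$

Apply (4) first to $M$, with $\Lambda=1$. The event $\mathcal E=\{|M-m|\le m/2\}$ fails with probability at most $2e^{-N'/16}\le\frac12$. On $\mathcal E$ we have $\hat\lambda/\lambda\in[\frac12,2]$, so $\|\cdot\|_{\hat\lambda}\le2\|\cdot\|_\lambda$. On $\mathcal E$ we also have $T_j=0$ for every $j>2m$, and this implies $\mathbb ET_j\le2e_j$ for such $j$.

Next apply (4) to $S=\sum_{j\le2m}\omega_j|T_j-\mathbb ET_j|$, with $x=y$. Erasing one occurrence of a variant lowers exactly one $T_j$ by one, so we may take $\Lambda=1+\log(2m)$. On $\mathcal E\cap\{S\le\mathbb ES+y\}$, Lemma 4.3 gives
$$\|T-\mathbb ET\|_{\hat\lambda}\le2\Big(y+2\sum_j\omega_je_j\Big)\le C_0y.$$
Finally, $y^2/(\rho m)=N'(e+N)^{-1/4}\gtrsim\sqrt{N'}$, which gives (2). $\square$

### 4.2 Polynomial construction

We approximate the test function of Proposition 1.4 by a polynomial, and express that polynomial through binomial tails. The next lemma controls the coefficients.

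**Lemma 4.6.** *Let $K\ge1$, and let $P(x)=\sum_{j=0}^K\beta_j\,\mathrm{bin}(x,K,j)$ have degree at most $d\le K/2$. If $|P|\le1$ on $[0,1]$, then $|\beta_j|\lesssim e^{2d^2/K}$ for all $j$.*

*Proof.* We have $\beta_0=P(0)$ and $\beta_K=P(1)$. For $0<j<K$, put $p=j/K$ and $q=1-p$. Let
$$\widetilde P(u,v)=(u+v)^KP\Big(\frac u{u+v}\Big)=\sum_i\beta_i\binom Kiu^iv^{K-i}.$$
Then
$$\beta_j\,\mathrm{bin}(p,K,j)=\frac1{2\pi}\int_{-\pi}^{\pi}\widetilde P(pe^{\mathrm i\theta},q)\,e^{-\mathrm ij\theta}\,d\theta.\tag{5}$$
Bernstein's growth inequality [17] states that $|P(w)|\le\max\{|z|,|z|^{-1}\}^d$ whenever $2w-1=(z+z^{-1})/2$. For $w=pe^{\mathrm i\theta}/(pe^{\mathrm i\theta}+q)$ and $|\theta|<\pi$, we may take
$$z=\frac{\sqrt p\,e^{\mathrm i\theta/2}+\mathrm i\sqrt q}{\sqrt p\,e^{\mathrm i\theta/2}-\mathrm i\sqrt q}.$$
Put $\eta=2\sqrt{pq}\,|\sin(\theta/2)|$. Then $|pe^{\mathrm i\theta}+q|=\sqrt{1-\eta^2}$ and $\max\{|z|,|z|^{-1}\}=(1+\eta)/\sqrt{1-\eta^2}$. So the integrand in (5) has modulus at most
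$$(1-\eta^2)^{(K-d)/2}(1+\eta)^d\le e^{d\eta-K\eta^2/4}\le e^{2d^2/K}e^{-K\eta^2/8}.$$
Since $\eta^2\ge4pq\theta^2/\pi^2$, the right side of (5) is $O(e^{2d^2/K}/\sqrt{Kpq})$. Stirling's formula gives $\mathrm{bin}(p,K,j)\gtrsim1/\sqrt{Kpq}$, and the claim follows. $\square$

Both the upper and the lower bound use the Jackson kernel [17]. For an integer $\ell\ge1$, it is
$$\mathcal J_\ell(u)=\frac3{\ell(2\ell^2+1)}\Big(\frac{\sin\ell u}{\sin u}\Big)^4.$$
The identity $(\sin\ell u/\sin u)^2=\sum_{|j|<\ell}(\ell-|j|)e^{2\mathrm iju}$ shows that $\mathcal J_\ell$ is an even trigonometric polynomial in $2u$ of degree $2(\ell-1)$, and that
$$\frac1\pi\int_{-\pi/2}^{\pi/2}\mathcal J_\ell=1,\qquad0\le\mathcal J_\ell\le\frac{3\ell}2,\qquad\frac1\pi\int_{-\pi/2}^{\pi/2}\mathcal J_\ell(u)\sin^2u\,du\le\frac3{2\ell^2}.\tag{6}$$

**Lemma 4.7.** *For every log-Lipschitz $f$ and integer $\ell\ge1$, there is a polynomial $Q$ of degree at most $2(\ell-1)$ such that, for $0<x\le1$,*
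$$|f(x)-Q(x)|\lesssim\frac1{\ell\sqrt x},\qquad|xQ'(x)|\le5.$$

*Proof.* Let $U$ have density $\mathcal J_\ell/\pi$ on $[-\pi/2,\pi/2]$. By (6), $\mathbb EU^2\le4/\ell^2$. Put $\psi(\theta)=(\sin^2\theta+\ell^{-2})^{1/2}$ and $F(\theta)=f(2\psi(\theta)^2)$. Then $\mathbb EF(\theta+U)$ is an even trigonometric polynomial in $2\theta$ of degree at most $2(\ell-1)$. It therefore equals $Q(2\sin^2\theta)$ for a polynomial $Q$ of at most that degree.

The function $\psi$ is $1$-Lipschitz and at least $1/\ell$. Hence $|F'|\le2/\psi$ almost everywhere, and
$$\frac1{\psi(\theta+u)}\le\frac{1+\ell|u|}{\psi(\theta)}.$$
Write $x=2\sin^2\theta$ with $0<\theta\le\pi/4$. Then
$$|Q(x)-F(\theta)|\le\frac{2\,\mathbb E[|U|(1+\ell|U|)]}{\psi(\theta)}\lesssim\frac1{\ell\sqrt x},\qquad|F(\theta)-f(x)|\le\log\Big(1+\frac2{\ell^2x}\Big)\le\frac{\sqrt2}{\ell\sqrt x}.$$
For the derivative,
$$|xQ'(x)|=\frac{\tan\theta}2\,|\mathbb EF'(\theta+U)|\le\frac{\tan\theta}2\cdot\frac6{\sin\theta}\le5.\qquad\square$$

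**Lemma 4.8.** *Let $g,g'$ be histograms of size at most $n$. For all real $\nu,H\in[1,k]$,*
$$R(g,g')\lesssim\sqrt{\frac{n\,(t(g)+t(g'))}{kH}}+\frac{e^{H/16}}k\,\|\tau(g)-\tau(g')\|_\nu.$$

*Proof.* Take $f$ from Proposition 1.4 with $a=\nu/k$. Take $Q$ from Lemma 4.7 with $\ell=\lceil\sqrt{kH}/16\rceil$, so that its degree is at most $d=2(\ell-1)\le\sqrt{kH}/8$. By Cauchy–Schwarz,
$$|\langle x(f-Q),g\rangle|\lesssim\frac1\ell\sum_xg(x)\sqrt x\le\frac{\sqrt{n\,t(g)}}\ell,$$
and likewise for $g'$. This accounts for the first term.

Write $Q(x)=\sum_{j=1}^kc_j\,\mathrm{bin}(x,k-1,j-1)$, and put $c_0=0$. Differentiation and summation by parts give, respectively,
$$xQ'(x)=\sum_{j=1}^{k-1}j(c_{j+1}-c_j)\,\mathrm{bin}(x,k-1,j),\tag{7}$$
$$xQ(x)=\frac1k\sum_{j=1}^k\big(jc_j-(j-1)c_{j-1}\big)\Pr[\mathrm{Bin}(k,x)\ge j].\tag{8}$$
If $k\ge2$, apply Lemma 4.6 to (7) with $K=k-1$. Here $d\le K/2$ and $2d^2/K\le H/16$. We obtain $j|c_{j+1}-c_j|\le A$ for $1\le j<k$, where $A=Ce^{H/16}$. For $k=1$ this statement is empty. In either case, $|c_i-c_j|\le2A|\log(i/j)|$ for $1\le i,j\le k$.

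Since $\ell^2a\ge1/256$ and $|f(a)|\le1$, we have $|Q(a)|\lesssim1$. Now $Q(a)=\mathbb Ec_I$, where $I\sim1+\mathrm{Bin}(k-1,a)$. This variable satisfies $\mathbb EI\le2\nu$ and $\mathbb E[1/I]\le1/\nu$, so $\mathbb E|\log(I/\nu)|\le3$. Therefore
$$|c_j|\le|Q(a)|+\mathbb E|c_j-c_I|\lesssim A\big(1+|\log(j/\nu)|\big).$$
The same bound holds for $|jc_j-(j-1)c_{j-1}|\le|c_j|+A$. By (8), $|\langle xQ,g-g'\rangle|\lesssim(A/k)\|\tau(g)-\tau(g')\|_\nu$. $\square$

**Proof of Theorem 2.1.** Round each $p_s$ down to a multiple of $1/(nk^2)$ and discard the zeros. The resulting histogram $h'$ is feasible for the linear program. Each $\tau_j(h)-\tau_j(h')$ is nonnegative, and their sum is $k(t-t(h'))\le1/k$. All weights are at most $1+\log k\le k$, so $\|\tau(h)-\tau(h')\|_{\hat\lambda}\le1$.

By the optimality of $\hat g$,
$$\|\tau(\hat g)-\tau(h)\|_{\hat\lambda}\le\Xi:=2\|T-\mathbb ET\|_{\hat\lambda}+1.$$
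In particular $k\,t(\hat g)\le m+\Xi$. For every $H\in[1,k]$, Lemma 4.8 with $\nu=\hat\lambda$ gives
$$R(h,\hat g)\lesssim\frac1k\sqrt{\frac{n(2m+\Xi)}H}+\frac{e^{H/16}\,\Xi}k.\tag{9}$$

Take $H=L$. The first term equals $t\sqrt\delta\sqrt{2+\Xi/m}$, and $y\le m$. Since $e^L\le e+N$ and $\lambda\ge m/n$, the second term is at most
$$\frac\Xi y\cdot\frac{t\,e^{-L/16}}{\sqrt\lambda}\lesssim\frac\Xi y\cdot\frac t{\sqrt{\lambda L}}\le\frac\Xi y\,t\sqrt\delta.$$
Thus $R(h,\hat g)\lesssim t\sqrt\delta\,(1+\Xi/y)$.

For $m\ge1$ we have $y\ge\sqrt m\,(e+m)^{-1/8}\gtrsim1$. So $\mathbb E\Xi\lesssim y$ by Lemma 4.3, and $\Xi\lesssim y$ for every faithful sample. Lemma 4.5 completes the proof. $\square$

### 4.3 Lower bound construction

Discretizing the Jackson kernel on two interlaced grids gives two frequency distributions that the data can hardly distinguish.

**Lemma 4.9.** *Let $1\le\ell\le D$ be integers. Let $I=[a,a+w]\subseteq[0,\frac12]$, with $w>0$ and $22kw^2\le(a+w)D$. There are probability measures $\mu_0,\mu_1$ on $I$, and a $1$-Lipschitz $\varphi\ge0$ vanishing outside the interior of $I$, such that:*

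1. *$\varphi=0$ on the support of $\mu_0$, and $\mu_1\{\varphi\ge w/(144\ell D)\}\ge\frac12$.*
2. *Both measures have mean at most $a+3w/(2\ell^2)$.*
3. *The mixtures $\int\mathrm{Bin}(k,x)\,d\mu_\sigma(x)$, $\sigma=0,1$, are within total variation distance $2^{-D}$. They coincide if $D\ge k$.*

*Proof.* Put $q=12D$ and $\Theta_\sigma=\{\pi(j+\sigma/2)/q:0\le j<q\}$. For each $\theta\in\Theta_\sigma$, let $\mu_\sigma$ put weight $\mathcal J_\ell(\theta)/q$ at $a+w\sin^2\theta$. Averaging over either grid is exact for trigonometric polynomials in $2\theta$ of degree less than $q$. So $\mu_0$ and $\mu_1$ are probability measures with equal moments up to order $D$, and (6) gives claim 2.

On $I$, let $\varphi$ be the distance to $\{a+w\sin^2\theta':\theta'\in\Theta_0\}$. This set contains both endpoints of $I$, so we extend $\varphi$ by zero. For $\theta\in\Theta_1$ and $\theta'\in\Theta_0$,
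$$|\sin^2\theta-\sin^2\theta'|=|\sin(\theta-\theta')|\,|\sin(\theta+\theta')|\ge\frac{|\sin2\theta|}{2q},$$
because both factors are at least $1/q$ and their sum is at least $|\sin2\theta|$. At most $q/(6\ell)+2$ points of $\Theta_1$ have $|\sin2\theta|<1/(6\ell)$. By (6), their total weight is at most $\frac14+3\ell/q\le\frac12$. This proves claim 1.

For claim 3, let $x_0=a+w$ and use the identity
$$\sum_j\frac{\mathrm{bin}(x,k,j)\,\mathrm{bin}(x',k,j)}{\mathrm{bin}(x_0,k,j)}=\Big(1+\frac{(x-x_0)(x'-x_0)}{x_0(1-x_0)}\Big)^k.$$
By Cauchy–Schwarz, the squared $\ell_1$ distance between the mixtures is at most
$$\sum_{j=D+1}^k\binom kj\frac{\big(\int(x-x_0)^j\,d(\mu_1-\mu_0)\big)^2}{(x_0(1-x_0))^j}\le\sum_{j=D+1}^k\Big(\frac{2ekw^2}{Dx_0}\Big)^j\le\sum_{j=D+1}^k4^{-j}.\qquad\square$$

**Proof of Theorem 2.2.** We first treat $\rho=1$ with independent variants, assuming only $m\ge1$ and $t\le n$. Put $D=\min\{k,\lceil10\log(e+N)\rceil\}$, so that $D\le11L$. If $D<k$, then $D\ge10$ and
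$$(ND+1)2^{-D}\le De^{D/10}2^{-D}\le\tfrac1{16}.\tag{10}$$

*Choice of intervals.* We choose an integer $\ell$ and intervals $I_i$ of a common width $w$, with disjoint interiors, that satisfy the hypotheses of Lemma 4.9. We assign $r_i\le ND+1$ variants to $I_i$. Any unassigned variant has frequency zero. Write $r=\sum_ir_i$ and $\gamma=w/(144\ell D)$.

*Case 1: $m/n\ge D$.* Here $\lambda=m/n$ and $N=n/\sqrt\lambda$. Take $\ell=1$, and cut $[t/(4n),t/(2n)]$ into $K=\lceil3\sqrt{\lambda/D}\rceil$ equal intervals. Then $kw^2\le\frac D{36}\cdot\frac t{4n}$, as the lemma requires. Spread all $n$ variants as evenly as possible, so that $r_i\le n/K+1\le ND+1$. The total mass is at most $t/2$, and
$$\gamma r=\frac t{576KD}\gtrsim t\sqrt{\frac n{mD}}.$$

*Case 2: $m/n<D$.* Use the single interval $[0,w]$ with $w=D/(22k)$. Take $r=\min\{n,\lfloor mD\rfloor\}$ and $\ell=\lceil\sqrt{rD/m}\rceil\le D$. If $n\ge m$, then $r\le mD=ND$. Otherwise $r\le n=N\sqrt\lambda\le ND$. Since $rD/m\ge\frac12$, we have $\ell\le3\sqrt{rD/m}$, and
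$$\gamma r\asymp\frac r{k\ell}\gtrsim t\sqrt{\frac r{mD}}\gtrsim t\min\Big\{1,\sqrt{\frac n{mD}}\Big\}.$$
Under either measure of Lemma 4.9, the expected total mass is at most $3rw/(2\ell^2)\le3t/44$.

In both cases, $\gamma r\gtrsim t\min\{1,\sqrt\delta\}$.

*Testing.* Draw independent fair bits $\sigma_i$. Given the bits, draw the frequencies assigned to $I_i$ independently from the measure $\mu_{\sigma_i}$ for that interval. The total mass exceeds $t$ with probability at most $3/44$.

Let $\varphi_i$ be the function of Lemma 4.9 for $I_i$, and consider an interval with $r_i\ge1$. If $\sigma_i=0$, then $\langle\varphi_i,h\rangle=0$. If $\sigma_i=1$, then $\langle\varphi_i,h\rangle\ge\gamma r_i/2$ with probability at least $\frac12$, by comparison with $\mathrm{Bin}(r_i,\frac12)$.

The counts $Y_s$ are sufficient for independent variants. So by Lemma 4.9 and (10), the laws of the data given $\sigma_i=0$ and given $\sigma_i=1$ are within total variation distance $1/16$. Hence the two error probabilities of the test $\mathbf 1\{\langle\varphi_i,\tilde g\rangle\ge\gamma r_i/4\}$ sum to at least $15/16$. It follows that the event
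$$\mathcal E_i=\{|\langle\varphi_i,\tilde g-h\rangle|\ge\gamma r_i/4\}$$
has probability at least $\frac12(\frac{15}{16}-\frac12)=\frac7{32}$.

The variable $\sum_ir_i\mathbf 1_{\mathcal E_i}/r$ lies in $[0,1]$ and has mean at least $7/32$. It is therefore at least $1/32$ with probability at least $3/16$. Every sum $\sum_i\pm\varphi_i$ is $1$-Lipschitz and vanishes at $0$. So on that event, Proposition 1.4 gives
$$2R(h,\tilde g)\ge\sum_i|\langle\varphi_i,\tilde g-h\rangle|\ge\frac{\gamma r}{128}.$$
Since $\frac3{16}-\frac3{44}>\frac1{10}$, some fixed frequency vector of mass at most $t$ incurs this error with probability at least $1/10$.

*General $\rho$.* Now let $m\ge2$. Put $b=\lfloor\min\{\rho,n,m/2\}\rfloor$, $n_0=\lfloor n/b\rfloor$ and $t_0=tn_0/n$. Then $t/2\le bt_0\le t$, $kt_0\ge1$ and $t_0\le n_0$.

Take $n_0$ independent variants with histogram $h_0$ of mass at most $t_0$, and replace each by $b$ identical copies. The new population is $\rho$-grouped and has mass at most $t$. Its sample is a function of the original sample, and $R(bh_0,\tilde g)=b\,R(h_0,\tilde g/b)$.

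Let $N_0,L_0,\delta_0$ be the quantities (1) for the parameters $(n_0,k,t_0,1)$. The value of $\lambda$ is unchanged. Since $\rho N\le\min\{m,n\}$, we get $N_0\le\rho N/b\le\max\{2N,4\}$. Thus $L_0\lesssim L$ and $\delta_0\gtrsim\delta$. Applying the independent case to the estimator $\tilde g/b$ finishes the proof. $\square$

**Proof of Corollary 2.3.** The lower bound follows from Theorem 2.2. The empty histogram has error at most $t$. It remains to show that LinkedEst has risk $O(t\sqrt\delta)$ when the true mass is $\alpha t$ with $0<\alpha\le1$. (For $\alpha=0$ it makes no error.)

If $\alpha m\ge1$, apply Theorem 2.1 with parameters $\alpha t$ and $\rho/\alpha$. The corresponding quantities satisfy $N_\alpha\ge\alpha^2N$, so
$$L\le L_\alpha\big(1+2\log(1/\alpha)\big)\le2L_\alpha/\alpha.$$
The risk is then $O(\sqrt{n\alpha t/(kL_\alpha)})=O(t\sqrt\delta)$.

If $\alpha m<1$, Lemma 4.3 gives $\mathbb E\Xi\lesssim1$. Inequality (9) was derived without any lower bound on the mass, and with $H=1$ it gives risk $O(\sqrt n/k)$. This is $O(t\sqrt\delta)$ because $L\le\log(e+m)\lesssim m$. $\square$

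**Proof of Corollary 2.4.** Apply Proposition 1.4 to $\varphi(x)=(1-(1-x)^{k'})/k'$, and then Theorem 2.1. For the second claim take $\rho=Bt$, which is at least $1$ because $\mathbb E(\sum_sZ_s)^2\ge t$. When $n\ge m$ we have $N=k/B$. Since $B\ge1$, this gives $L\asymp\log(e+k/B)$. $\square$

### 4.4 Proof of Proposition 1.4

Both classes of test functions are closed under negation, so we may assume $\kappa=t(g')-t(g)\ge0$.

For claim 1, let $f(x)=\varphi(x)/x$. Then $|f|\le1$, and $|xf'(x)|\le2$ almost everywhere. Moving a unit of mass from $x$ to $y$ therefore changes $\langle\varphi,\cdot\rangle$ by at most $2|\log(x/y)|$. The unmatched mass of $g'$ contributes at most $\kappa$.

For claim 2, add mass $\kappa$ to $g$ at the point $a$, obtaining $g^+$. By Kantorovich–Rubinstein duality, the least cost of moving $g^+$ to $g'$ equals $\langle xf,g^+-g'\rangle$ for some log-Lipschitz $f$. The two masses are equal, so we may shift $f$ to make $f(a)=-1$. An optimal plan, restricted to the mass that came from $g$, turns $g$ into a histogram bounded by $g'$. Hence
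$$R(g,g')\le\kappa+\langle xf,g^+-g'\rangle=\kappa+\kappa f(a)+\langle xf,g-g'\rangle=\langle xf,g-g'\rangle.\qquad\square$$

## References

[1] J. Zou, G. Valiant, P. Valiant, K. Karczewski, S. O. Chan, K. Samocha, M. Lek, Exome Aggregation Consortium, S. Sunyaev, M. Daly and D. G. MacArthur. Quantifying the unobserved protein-coding variants in human populations provides a roadmap for large-scale sequencing projects. Preprint, 2015; journal version in *Nature Communications*, 2016.

[2] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *NIPS*, 2013.

[3] B. Efron and R. Thisted. Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika* 63, 1976.

[4] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018. arXiv:1802.08405.

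[5] Y. Ma and P. Yang. Nonparametric inference on unlabeled histograms. arXiv:2511.05077, 2025.

[6] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NIPS*, 2017. arXiv:1709.02707.

[7] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.

[8] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.

[9] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[10] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

[11] Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.

[12] S. Beigi and A. Gohari. Φ-entropic measures of correlation. arXiv:1611.01335, 2016.

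[13] Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897, 2019.

[14] R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics* 19, 1974. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9, 1998.

[15] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 2016.

[16] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

[17] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
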